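# What does an anonymous delay cost? Instance-optimal regret, one delay law at a time, in finite-outcome bandits and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal logarithmic regret for an individual pair of a model and a delay law, when rewards arrive late and without a record of the decision that earned them. We consider finitely many decisions and outcomes, and a closed class of models with common supports. Delays are independent of outcomes and take a known minimum value with positive probability. They need have no moments. Rewards are delivered separately or as a sum. In the second case all decisions share one almost surely finite delay law, and each can earn the top reward.

For any closed set of candidate delay laws, we construct one algorithm that is exactly optimal at every regular instance with a unique best decision. No algorithm that is consistent uniformly over the candidates has a smaller coefficient of $\ln n$. At such instances its regret is bounded exactly when the Graves–Lai constant vanishes.

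We then evaluate the coefficient up to universal factors, for summed binary rewards with conditional means in $[1/4,3/4]$ and minimum delay zero. For every such model class, the delay law enters through the single number $\kappa=\sum_j \Pr(d=j)^2/\Pr(d\le j)$. The regret results are asymptotic, and the algorithm is not computationally efficient.

## 1 Introduction

A recommender may learn that a purchase occurred without learning which impression caused it. Feedback of this kind is called *delayed and anonymous*. With immediate feedback, the best possible regret in interactive decision making is $\mathcal C(f)\ln n$, where $\mathcal C(f)$ is the Graves–Lai constant of the true model $f$ [2, 3, 4].

Kang and Kumar [1] asked whether this theory survives anonymous delays whose law is slightly misspecified. They argued that it does so only when $\mathcal C(f)=0$. For linear models they also connected $\mathcal C(f)=0$ with bounded regret, and they left general models open.

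We answer the quantitative form of their question: for a given model and a given delay law, what is the best coefficient of $\ln n$, and what does it cost not to know that law?

- **The exact constant (Theorems 4.1 and 4.2).** Assume finite outcomes, common supports, and delays with an atom at a known minimum (Assumptions 2.1 and 3.1). At regular instances with a unique best decision, the optimal coefficient is the smallest ratio of regret to information among finite experiments started with no reward pending. One algorithm attains it at all these instances simultaneously.
- **The price of robustness (Corollary 4.7).** In the same setting with separate rewards, small contaminations of the delay law never prevent logarithmic regret. Their price at the nominal law tends to zero with their size. If all decisions share one delay law, not knowing it costs nothing to leading order.
- **A formula (Theorem 5.2).** For summed binary rewards with means in $[1/4,3/4]$ and minimum delay zero, the coefficient is within universal factors of an explicit Graves–Lai program. In that program, the information that requires pairing rewards with observations is multiplied by $\kappa$.

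The main obstacle is that pending rewards form a hidden state with arbitrarily long memory. With infinite-mean delays the backlog grows without bound, so an experiment cannot simply be repeated. We show that a sufficiently large burst of arrivals signals that no pending reward is likely to arrive soon. Waiting for a burst is free while the best decision is being played. Randomized audits make the resulting tests valid even under delay laws for which the signal is misleading.

### 1.1 Related work

Instance-optimal regret goes back to Lai and Robbins [5] and Graves and Lai [2]. Dong and Ma [3] and Wagenmaker and Foster [4] treat general decision making without delays. We borrow from [3] the outline of testing a candidate decision and falling back on a safe procedure.

For multi-armed bandits with summed anonymous feedback, Pike-Burke et al. [6] obtain logarithmic regret given information about the delay. Wang, Wang and Huang [7] remove the need for that information under moment conditions. Mondal and Aggarwal [8] study MDPs with partially anonymous rewards. None of these works determines the optimal constant. Unrestricted delays are handled in [9, 10], where rewards carry arm labels. Chen and Wang [11] quantify the price of anonymity in a static testing problem.

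Our tests use the standard device of nonnegative supermartingales [12]. The proof of Proposition 5.3 combines the entropy inequality with Grönwall's lemma, as in Yau's relative entropy method [13].

## 2 Preliminaries

### 2.1 Decision-Making with Structured Observations

Let $\Pi$ be a set of decisions, $\mathcal R\subset[0,1]$ a set of rewards and $\mathcal O$ a set of observations. A model $f$ assigns to each $a\in\Pi$ a law $f_a$ on $\mathcal R\times\mathcal O$, with observation marginal $f_a^o$ and mean reward $\mu_f(a)$. In round $t$ the learner chooses $a_t$, and $(r_t,o_t)$ is drawn from $f_{a_t}$.

In contextual bandits, a decision maps contexts to actions and $o_t$ is the context. In episodic RL, a decision is a policy, $o_t$ is the trajectory and $r_t$ is the return.

Put $\Delta_f(a)=\max_{a'}\mu_f(a')-\mu_f(a)$. The regret is $\mathrm{Reg}(n)=\mathbb E\sum_{t\le n}\Delta_f(a_t)$, and $N_a$ denotes the number of plays of $a$.

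**Assumption 2.1.** The sets $\Pi,\mathcal R,\mathcal O$ are finite. The true model lies in a known closed class $\mathcal F$. For each $a$, the support of $f_a$ is the same for all $f\in\mathcal F$.

By compactness, all positive probabilities are then bounded away from zero.

### 2.2 The Graves–Lai Constant

For $\pi\in\Pi$, let $\mathcal A_\pi$ be the closure of $\{g\in\mathcal F:\Delta_g(\pi)>0\}$. If $f$ has a unique optimal decision $\pi$, define
$$\mathcal B(f)=\{g\in\mathcal A_\pi:g_\pi=f_\pi\},$$
$$\mathcal C(f)=\inf_{w\ge0}\Big\{\sum_{a\ne\pi}w_a\Delta_f(a):\ \sum_{a\ne\pi}w_a\mathrm{KL}(f_a\|g_a)\ge1\ \ \forall g\in\mathcal B(f)\Big\}.\tag{1}$$
By compactness, this is the constant of [1, 3] with the cost-free weight on $\pi$ sent to infinity. It vanishes if and only if $\mathcal B(f)$ is empty.

Call $f$ **regular** if every $g\in\mathcal B(f)$ is a limit of models $g'\in\mathcal F$ with $g'_\pi=f_\pi$ and $\Delta_{g'}(\pi)>0$. This says only that ties can be broken. It holds automatically if $\mathcal F$ is finite or contains no ties.

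## 3 Main Model: Anonymous Delays of Uncertain Law

Observations are seen immediately. The reward of round $t$ has delay $d_0+d_t$. Here $d_0\ge0$ is a known latency, and $d_t\in\{0,1,\dots,\infty\}$ is drawn from a law $D_{a_t}$, independently of $(r_t,o_t)$ and the past. We say that the reward lands in *slot* $t+d_t$. At the end of round $u+d_0$ the learner sees
$$y_u=\sum_{t:\ t+d_t=u}\varphi(r_t).$$
There are two kinds of feedback.

- **Separate**, as in [1]: $\varphi(r)$ is the unit vector indexed by $r$, so $y_u$ is the multiset of arriving rewards.
- **Summed**, as in [6]: $\varphi(r)=r$.

The *mass* of a vector is its $\ell^1$ norm. Each reward has mass at most 1.

**Assumption 3.1.** The profile $D=(D_a)_a$ lies in a known set $\mathcal D$, closed under pointwise convergence of the $D_a(j)$, $j<\infty$. Every member has $D_a(0)>0$ for all $a$. For summed feedback, each member also uses one law for all decisions and has no mass at $\infty$, and each decision gives reward 1 with positive probability.

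An *instance* is a pair $\theta=(f,D)$ in the compact set $\Theta=\mathcal F\times\mathcal D$. There is a $\gamma>0$ such that, for every instance and decision, the event "mass 1 and $d_t=0$" has probability at least $\gamma$.

**Definition 3.2.** An algorithm is *robust* if $\sup_{D\in\mathcal D}\mathrm{Reg}_{f,D}(n)=o(n^p)$ for every $f\in\mathcal F$ and $p>0$.

For $\mathcal D=\{D\}$ this is consistency with a known delay law. For a total variation ball it is a uniform version of the $\epsilon$-delay robustness of [1].

A *policy* $\sigma$ of length $m$ is a randomized rule for $m$ rounds, started with no reward pending. Let $P^\sigma_\theta$ be the law of its history $(a_t,o_t,y_t)_{t\le m}$, which has finitely many values. The probability of a history is a factor depending on $\sigma$ times a factor depending continuously on $\theta$. Hence $\mathrm{KL}(P^\sigma_\theta\|P^\sigma_\lambda)$ is lower semicontinuous in $(\sigma,\lambda)$, and affine under mixtures of policies.

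**Definition 3.3.** Let $\theta=(f,D)$, where $f$ has a unique optimal decision $\pi$. An *experiment* is a policy whose first $d_0$ decisions are $\pi$. Put
$$\mathcal B(\theta)=\mathcal B(f)\times\{D'\in\mathcal D:D'_\pi=D_\pi\},\qquad I_\theta(\sigma)=\inf_{\lambda\in\mathcal B(\theta)}\mathrm{KL}(P^\sigma_\theta\|P^\sigma_\lambda),$$
$$\mathcal C_{\mathcal D}(\theta)=\inf\Big\{\frac{\mathrm{Reg}_\theta(\sigma)}{I_\theta(\sigma)}:\ \sigma\text{ an experiment},\ I_\theta(\sigma)>0\Big\}.$$
If $\mathcal B(f)$ is empty, set $\mathcal C_{\mathcal D}(\theta)=0$.

## 4 Main Results

Assumptions 2.1 and 3.1 hold throughout.

### 4.1 Negative Result: No Robust Algorithm Beats $\mathcal C_{\mathcal D}(\theta)$

**Theorem 4.1.** *Let $\theta=(f,D)$, where $f$ has a unique optimal decision. Then $\mathcal C(f)\le\mathcal C_{\mathcal D}(\theta)<\infty$. If $f$ is regular, every robust algorithm satisfies*
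$$\liminf_{n\to\infty}\frac{\mathrm{Reg}_\theta(n)}{\ln n}\ge\mathcal C_{\mathcal D}(\theta).$$

See Appendix A for the proof.

### 4.2 Positive Result: One Algorithm Attains $\mathcal C_{\mathcal D}(\theta)$

**Theorem 4.2.** *There is an algorithm that knows $\mathcal F$, $\mathcal D$ and $d_0$, but not the horizon, with the following properties.*

*(a) For every $f\in\mathcal F$, $\sup_{D\in\mathcal D}\mathrm{Reg}_{f,D}(n)=O(\ln^2n)$. In particular, it is robust.*

*(b) For every $\theta=(f,D)$ such that $f$ has a unique optimal decision,*
$$\limsup_{n\to\infty}\frac{\mathrm{Reg}_\theta(n)}{\ln n}\le\mathcal C_{\mathcal D}(\theta).$$

*(c) If in addition $\mathcal C(f)=0$, then $\sup_n\mathrm{Reg}_\theta(n)<\infty$.*

Part (c) answers the open question of [1] within our assumptions: no linear structure is needed. The lemmas below are proved in Appendix B.

#### 4.2.1 Reset signals

A window of consecutive slots is *dirty* if a reward of positive mass, generated before the window, lands in it. Otherwise it is *clean*. A policy run in a clean window, using only that window's data, behaves exactly as if nothing were pending.

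**Lemma 4.3.** *Fix $\theta,\pi,m$ and $\varepsilon>0$. There are integers $\ell,b$ and a number $s_0>0$ such that the following holds for all large $L$. Play $\pi$ for $L$ rounds, starting with nothing pending. Let $S$ be the event that the last $\ell$ of these slots have total mass at least $b$. Then $\Pr(S)\ge s_0$, and given $S$, the next $m$ slots are dirty with probability at most $\varepsilon$.*

#### 4.2.2 Audited plans

The signal in Lemma 4.3 depends on the unknown instance. We therefore build tests that remain valid whether or not their signal works.

A *plan* for $\pi$ consists of the following data, all rational:

- integers $m,L,\ell,b$ with $L\ge\ell$;
- a policy $\sigma$ of length $m$ whose first $d_0$ decisions are $\pi$;
- numbers $\rho\in(0,1/2]$ and $c>0$, and budgets $w_a\ge0$ for $a\ne\pi$;
- finitely many pairs of functions $U_i>0$ and $|V_i|\le1$ on histories of length $m$, extended by $U_i=1$ and $V_i=0$ to all other records.

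Let $\bar U=\max(1,\max_i\max U_i)$, and let $\mathbb E^\pi$ refer to the policy that always plays $\pi$. We require:

**(P1)** For each $\lambda\in\mathcal A_\pi\times\mathcal D$, some $i$ has $\mathbb E^\sigma_\lambda U_i\le1$ and $\mathbb E^\pi_\lambda V_i\le0$.

**(P2)** $\rho^2\bar U+\rho\le\gamma^m/2$.

There are countably many plans.

A *frame* is $L$ plays of $\pi$ followed by a window of $m$ rounds. It *signals* if the last $\ell$ slots before the window have total mass at least $b$. The window is played and scored as follows, with one factor for each $i$.

| Case | Play | Factor $i$ |
|---|---|---|
| No signal | $\pi$ | $1$ |
| Signal, with probability $\rho^2$ (trial) | $\sigma$, on the window's data | $U_i$ |
| Signal, otherwise (audit) | $\pi$ | $1/2$ if the window's mass exceeds $m$, and $1+\rho V_i$ otherwise |

The signal is seen $d_0$ rounds into the window. Until then all three cases play $\pi$, so the frame can be implemented.

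A *run at level $h$* consists of $\lceil ch\rceil$ consecutive frames, followed by $d_0$ plays of $\pi$. It aborts rather than play any $a\ne\pi$ more than $w_ah$ times. It *passes* if it does not abort and, for every $i$, the product of the $i$th factors is at least $e^h$. Otherwise it *fails*.

**Lemma 4.4.** *If $\pi$ is suboptimal, then conditionally on any past, a run at level $h$ of a plan for $\pi$ passes with probability at most $e^{-h}$.*

**Lemma 4.5.** *Let $\pi$ be the unique optimal decision under $\theta=(f,D)$, and let $\eta>0$. There is a plan for $\pi$ with $\sum_aw_a\Delta_f(a)\le\mathcal C_{\mathcal D}(\theta)+\eta$, and with $w=0$ if $\mathcal C(f)=0$, that has the following property. For some $c'>0$ and all large $h$, a run at level $h$ begun at any fixed time, after any algorithm, fails with probability at most $e^{-c'h}$ under $\theta$.*

#### 4.2.3 Algorithm Wait-Audit-Commit (WAC)

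A *survey of size $N$* makes $N$ consecutive uniformly random decisions and waits to see their slots.

**Lemma 4.6.** *A survey can output a model $\hat g\in\mathcal F$ with the following guarantee. For each $\eta>0$ there is a $c'>0$ such that, under every $(f,D)\in\Theta$ and for any fixed starting time, with probability at least $1-e^{-c'N}/c'$ some $\chi\in[\gamma,1/\gamma]$ satisfies*
$$\big|\mu_{\hat g}(a)-\mu_{\hat g}(a')-\chi\big(\mu_f(a)-\mu_f(a')\big)\big|\le\eta\quad\text{for all }a,a'.$$

List all plans. Epoch $k$ lasts $\lceil e^{k^2}\rceil$ rounds, and its runs use level $h_k=2k+\ln k$. A plan is *admitted* in epoch $k$ if it is among the first $k^{1/4}$ in the list, has $\sum_aw_a\le k^{1/4}$, and needs at most $k^2$ rounds for a run. Every plan is admitted in all large epochs.

> **Algorithm 1 (WAC).** Start with any incumbent $\pi$. For $k=k_0,k_0+1,\dots$:
>
> 1. Run the admitted, unbanned plans for $\pi$ that have $w=0$, stopping at the first pass.
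> 2. If none passed, make a survey of size $\lceil\sqrt k\rceil$. Run the other admitted, unbanned plans for $\pi$ in increasing order of $\sum_aw_a(\mu_{\hat g}(\pi)-\mu_{\hat g}(a))$, stopping at the first pass.
> 3. If still none passed, make a survey of size $k^3$ and replace $\pi$ by an optimal decision of its output.
> 4. Play $\pi$ for the rest of the epoch.
>
> A plan that fails is banned. All bans are lifted at the start of each epoch whose index is a power of two.

Choose $k_0$ so large that, for $k\ge k_0$, Steps 1–3 take at most $4k^3\le e^{k^2}$ rounds.

#### 4.2.4 Analysis of algorithm WAC

*Proof of Theorem 4.2.* Each run or survey in epoch $k$ starts at one of $4k^3$ fixed times. Lemmas 4.5 and 4.6 therefore apply to it, with failure probabilities multiplied by $4k^3$.

**Part (a).** Let $q_k$ be the probability that Step 4 of epoch $k$ plays a suboptimal decision. This requires either that a suboptimal incumbent pass one of at most $k$ runs, or that Step 3 err. By Lemmas 4.4 and 4.6,
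$$q_k\le q_{k-1}\,ke^{-h_k}+O(k^3e^{-c'k^3}),$$
with constants that depend on $f$ but not on $D$. So $x_k=e^{k^2}q_k$ satisfies
$$x_k\le x_{k-1}/e+O(k^3e^{k^2-c'k^3}).$$
Hence $\sum_kx_k$, and with it the total regret of Step 4, is bounded uniformly in $D$.

Steps 1–3 cost $O(k^4)$ through epoch $k$. If round $n$ lies in epoch $k>k_0$, then $\ln n\ge(k-1)^2$. This proves (a).

**Part (b).** Let $\pi$ be optimal, fix $\eta\in(0,1)$, and take the plan $\mathcal P$ of Lemma 4.5. Let $\Gamma_k$ be the event that all of the following hold:

- epoch $k$ begins with incumbent $\pi$;
- $\mathcal P$ fails in no epoch in $(k/2,k]$;
- the survey in Step 2, if made, gives all gaps up to a common positive factor and a relative error $\eta$.

By the bound on $q_k$ and Lemmas 4.5 and 4.6, $\sum_kk^3\Pr(\Gamma_k^c)<\infty$. So Steps 1–3 contribute bounded regret outside these events.

On $\Gamma_k$ with $k$ large, $\mathcal P$ is admitted and unbanned. Either it passes or an earlier plan does, and Step 3 is skipped. The passing run has regret at most
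$$\frac{1+\eta}{1-\eta}\,(\mathcal C_{\mathcal D}(\theta)+\eta)\,h_k.$$
A plan fails at most once between consecutive powers of two. Through epoch $k$ there are thus $O(k^{1/4}\ln k)$ failed runs, and those with incumbent $\pi$ cost at most $k^{1/4}h_k$ each. The small surveys cost $O(k^{3/2})$ in total. Both contributions are $o(k^2)$.

Finally, $\sum_{j\le k}h_j=(1+o(1))k^2$ and $\ln n\ge(k-1)^2$. Letting $\eta\to0$ proves (b).

**Part (c).** Now $\mathcal P$ has $w=0$. On $\Gamma_k$ with $k$ large, some plan passes in Step 1, and the epoch has no regret. ∎

### 4.3 The Price of Robustness

**Corollary 4.7.** *Let $f$ have a unique optimal decision.*

*(a) Consider separate feedback and a nominal profile $\hat D$. For $\epsilon<\min_a\hat D_a(0)$, let $\mathcal D_\epsilon=\{D:d_{TV}(D_a,\hat D_a)\le\epsilon\ \forall a\}$. Algorithm 1 for $\mathcal D_\epsilon$ is robust, and has regret $O(\ln n)$ at each $(f,D)$ with $D\in\mathcal D_\epsilon$. Moreover,*
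$$\mathcal C_{\mathcal D_\epsilon}(f,\hat D)\downarrow\mathcal C_{\{\hat D\}}(f,\hat D)\qquad\text{as }\epsilon\downarrow0.$$

*(b) For either kind of feedback, suppose each profile in $\mathcal D$ uses one law for all decisions. Then $\mathcal C_{\mathcal D}(f,D)=\mathcal C_{\{D\}}(f,D)$. If $f$ is regular, no consistent algorithm that is told $D$ has a smaller coefficient than Algorithm 1.*

*Proof.* The ball satisfies Assumption 3.1, so Theorems 4.1 and 4.2 apply. As $\epsilon\downarrow0$, the compact sets $\mathcal B(\theta)$ decrease to $\mathcal B(f)\times\{\hat D\}$. By lower semicontinuity, $I_\theta(\sigma)$ increases to its known-delay value for each $\sigma$. This gives the limit in (a). In (b), $D'_\pi=D_\pi$ forces $D'=D$. ∎

Part (a) shows that $\mathcal C(f)=0$ is not necessary for $\epsilon$-delay robustness, contrary to the conclusion announced in [1, Theorem 4.1]. Two Bernoulli arms with an arbitrarily small gap are a counterexample. That theorem carries a density condition [1, Assumption 4.4] which, if imposed for every $\delta>0$, excludes every positive gap for such arms.

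## 5 Reduction of the Delay Law to One Number

The constant $\mathcal C_{\mathcal D}$ optimizes over adaptive experiments of every length. We now evaluate it for summed binary rewards.

**Assumption 5.1.** Feedback is summed, $\mathcal R=\{0,1\}$ and $d_0=0$. Every model has conditional means $\mu_f(a,o)=\Pr_{f_a}(r=1\mid o)\in[1/4,3/4]$.

For the common delay law put $p_j=D(j)$, $G_j=p_0+\dots+p_j$, and
$$\kappa=\sum_{j\ge0}\frac{p_j^2}{G_j}\in(0,1].$$
After a reset, a reward contributes a signal of size $p_j$ at lag $j$, against noise of variance about $G_j$. Thus $\kappa$ is its total squared signal-to-noise ratio. Define
$$\mathcal J_a(f,g)=\mathrm{KL}(f_a^o\|g_a^o)+\big(\mu_f(a)-\mu_g(a)\big)^2+\kappa\,\mathbb E_{o\sim f_a^o}\big(\mu_f(a,o)-\mu_g(a,o)\big)^2.$$
Let $\mathcal C^\kappa(f)$ be the program (1) with $\mathcal J_a(f,g)$ in place of $\mathrm{KL}(f_a\|g_a)$. The first two terms of $\mathcal J_a$ need no attribution. Only the third is discounted.

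**Theorem 5.2.** *There is a universal constant $C_0$ such that, under Assumptions 2.1, 3.1 and 5.1, for every $(f,D)$ where $f$ has a unique optimal decision,*
$$\frac{\mathcal C^\kappa(f)}{C_0}\le\mathcal C_{\mathcal D}(f,D)\le20\,\mathcal C^\kappa(f).$$

The constants do not depend on the class, the numbers of decisions and observations, the delay law, or $\gamma$. The upper bound is proved in Appendix C. The lower bound rests on the following inequality, proved in Appendix D.

**Proposition 5.3.** *Under the same assumptions, for every adaptive policy $\sigma$ and all $f,g\in\mathcal F$,*
$$\mathrm{KL}(P^\sigma_{f,D}\|P^\sigma_{g,D})\le C_0\sum_a\mathbb E^\sigma_{f,D}[N_a]\,\mathcal J_a(f,g).$$

Indeed, $\mathcal J_\pi(f,g)=0$ for $g\in\mathcal B(f)$. So $w_a=C_0\mathbb E[N_a]/I_\theta(\sigma)$ is feasible for $\mathcal C^\kappa(f)$, and the lower bound follows.

### 5.1 Contextual bandit problem

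Let contexts $x$ have known probabilities $\nu_x>0$. Let the Bernoulli means of the finitely many context–action pairs range freely over $[1/4,3/4]$. Suppose that in each context $f$ has a unique best action, with mean below $3/4$. Write $\Delta(x,i)$ for the gap of action $i$ in context $x$.

**Corollary 5.4.** *In this problem, under Assumptions 3.1 and 5.1, the optimal coefficient of $\ln n$ for robust algorithms is within universal factors of*
$$\sum_{(x,i):\ \Delta(x,i)>0}\frac1{\Delta(x,i)\,(\nu_x+\kappa)}.$$

*Proof.* Each $g\in\mathcal B(f)$ raises some suboptimal pair $(x,i)$ at least to a tie. A tie can be raised slightly further, so $f$ is regular.

Consider the decision $a$ that deviates from the optimum only by playing $i$ at $x$. It has gap $\nu_x\Delta(x,i)$ and $\mathcal J_a\ge\Delta(x,i)^2\nu_x(\nu_x+\kappa)$. Using these decisions shows that $\mathcal C^\kappa(f)$ is at most the displayed sum.

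Conversely, the model that raises only $(x,i)$ to a tie forces
$$\sum_{a:\,a(x)=i}w_a\ge\frac1{\Delta(x,i)^2\nu_x(\nu_x+\kappa)}.$$
Since $\Delta_f(a)=\sum_x\nu_x\Delta(x,a(x))$, equality follows. Apply Theorems 4.1, 4.2 and 5.2. ∎

For delays uniform on $\{0,\dots,W-1\}$ with $W\ge2$, we have $\kappa\asymp(\ln W)/W$. With $S$ equally likely contexts, anonymity then multiplies the optimal regret by a factor of order $\min\{S,W/\ln W\}$. The law $p_j=1/((j+1)(j+2))$ has infinite mean but $\kappa\ge1/2$, so it costs only a constant factor.

## 6 Conclusions

For finite outcomes and delays with an atom at a known minimum, instance-optimal learning survives anonymity. Each delay law has its own optimal constant, and one algorithm attains all of them at regular instances. For summed binary rewards under Assumption 5.1, that constant depends on the delay law only through $\kappa$, up to universal factors.

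Reset signals can be extremely rare, so we make no claim about when the asymptotic regime begins. The constant $C_0$ is not optimized. We have not treated continuous rewards or an unknown minimum delay. Whether the lower bound of Theorem 5.2 also holds for separate feedback remains open.

## A Proof of Theorem 4.1

We may assume that $\mathcal B(f)$ is nonempty. For $\lambda=(g,D)$, revealing all outcomes bounds the divergence by $\sum_a\mathbb E[N_a]\mathrm{KL}(f_a\|g_a)$. Thus $I_\theta(\sigma)<\infty$, and $w_a=\mathbb E[N_a]/I_\theta(\sigma)$ is feasible in (1). This gives $\mathcal C(f)\le\mathcal C_{\mathcal D}(\theta)$.

**From policies to experiments.** Given any policy $\sigma$, define an experiment $\sigma'$ as follows. Play $\pi$ for $d_0$ rounds, then run $\sigma$ on the subsequent rounds and slots. By the end of round $2d_0$ the first $d_0$ slots have been seen. If their total mass is less than $d_0$, revert to $\pi$.

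The mass equals $d_0$ with a probability $\beta\ge\gamma^{d_0}$, which is the same under $\theta$ and under every $\lambda\in\mathcal B(\theta)$. On that event, none of the first $d_0$ rewards lands in a later slot. Therefore
$$\mathrm{Reg}_\theta(\sigma')\le d_0+\beta\,\mathrm{Reg}_\theta(\sigma),\qquad I_\theta(\sigma')\ge\beta I_\theta(\sigma).\tag{2}$$

**Finiteness.** Let $\sigma$ make one uniformly random decision. Each $(g,D')\in\mathcal B(\theta)$ has $\mu_g(a)>\mu_f(a)$ for some $a$. With separate feedback, the law of $y_1$ given $a_1=a$ and $y_1\ne0$ is the reward law. With summed feedback, $D'=D$ and the mean of $y_1$ given $a_1=a$ is $D(0)$ times the mean reward. So the divergence is positive on $\mathcal B(\theta)$. Compactness gives $I_\theta(\sigma)>0$, and (2) gives $\mathcal C_{\mathcal D}(\theta)<\infty$.

**Lower bound.** Let $\sigma_n$ be the first $n$ rounds of a robust algorithm, and fix $\eta>0$. By regularity and compactness, there is a finite set $\mathcal G$ of models $g'$ with $g'_\pi=f_\pi$ and $\Delta_{g'}(\pi)>0$, such that each $g\in\mathcal B(f)$ has some $g'\in\mathcal G$ with $g'\ge e^{-\eta}g$ coordinatewise.

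The event $E=\{N_\pi\ge n/2\}$ has probability $1-o(1)$ under $\theta$. Under $(g',D')$ it has probability at most $n^{-1+o(1)}$, uniformly over $\mathcal G\times\mathcal D$. The inequality $\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$ gives
$$\mathrm{KL}(P^{\sigma_n}_\theta\|P^{\sigma_n}_{g',D'})\ge(1-o(1))\ln n$$
with the same uniformity.

Summing over hidden outcomes shows that each history is at least $e^{-\eta(n-N_\pi)}$ times as likely under $(g',D')$ as under $(g,D')$. With $\Delta_{\min}=\min_{a\ne\pi}\Delta_f(a)$, it follows that
$$I_\theta(\sigma_n)\ge(1-o(1))\ln n-\eta\,\mathrm{Reg}_\theta(n)/\Delta_{\min}.$$
By (2), $d_0/\beta+\mathrm{Reg}_\theta(n)\ge\mathcal C_{\mathcal D}(\theta)I_\theta(\sigma_n)$. Divide by $\ln n$, let $n\to\infty$, and then let $\eta\to0$. ∎

## B Proofs of Lemmas 4.3–4.6

The *hidden past* includes all earlier outcomes and delays, whether seen or not. We use one elementary bound. Fix a finite set $W$ of slots, and let $Z$ count the rounds with $d_t\ge j_0$ and $t+d_t\in W$. Under any algorithm,
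$$\mathbb Ee^Z\le\exp\Big(2|W|\sum_a\sum_{j_0\le j<\infty}D_a(j)\Big).\tag{3}$$
Indeed, given the hidden past, round $t$ is counted with probability at most $x_t=\sum_a\sum_{u\in W,\,u-t\ge j_0}D_a(u-t)$. Now multiply the bounds $1+(e-1)x_t\le e^{2x_t}$.

### B.1 Proof of Lemma 4.3

First suppose that $\pi$ is played in all rounds $t<0$, and that the window is $[0,m)$. Choose $\ell\ge1$ with $m\sum_{\ell<j<\infty}D_\pi(j)\le\varepsilon/4$.

Let $T_t\in[0,1]$ be the mass that round $t$ delivers to the slots $[-\ell,0)$, and put $T=\sum_{t<0}T_t$. The $T_t$ are independent, and $\mathbb Ee^{xT}\le\exp(\ell(e^x-1))<\infty$ for every $x>0$. So the tail of $T$ is not bounded below by any geometric sequence. Hence some integer $b$ satisfies
$$\Pr(T\ge b)>0,\qquad\Pr(T\ge b+1)\le\frac{\varepsilon\gamma}{4\ell}\Pr(T\ge b).$$

Let $E_t$ be the event that the reward of round $t$ lands in the window. On $E_t$ we have $T_t=0$, so
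$$\Pr(E_t,\ T\ge b)=\Pr(E_t)\Pr(T-T_t\ge b).$$

- For $t<-\ell$, bound the last factor by $\Pr(T\ge b)$. The probabilities $\Pr(E_t)$ sum to at most $\varepsilon/4$.
- For $-\ell\le t<0$, we have $\Pr(T_t=1)\ge\gamma$. The last factor is therefore at most $\Pr(T\ge b+1)/\gamma$.

Summing over $t$ gives $\Pr(\text{dirty},\ T\ge b)\le\frac\varepsilon2\Pr(T\ge b)$.

Now keep only the rounds $t\ge-L$. This can only shrink both events. Only finitely many $T_t$ are nonzero almost surely, so $\Pr(S)\to\Pr(T\ge b)$ as $L\to\infty$. Take $s_0=\Pr(T\ge b)/2$. ∎

### B.2 Proof of Lemma 4.4

The true instance lies in $\mathcal A_\pi\times\mathcal D$. Fix the index $i$ that (P1) gives for it, and ignore aborts, which can only prevent a pass. Condition on the hidden past at the start of a window. This determines the signal and whether the window is dirty.

Without a signal, the factor is 1. With a signal and a clean window, the mass cannot exceed $m$, and (P1) bounds the mean factor by 1.

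Suppose there is a signal and the window is dirty. In an audit, with probability at least $\gamma^m$, all $m$ new rewards have mass 1 and land in their own slots. The window's mass then exceeds $m$. So the mean factor is at most
$$\rho^2\bar U+(1-\gamma^m)(1+\rho)+\gamma^m/2\le1,$$
by (P2). The product of the $i$th factors is thus a nonnegative supermartingale, and Markov's inequality finishes the proof. ∎

### B.3 Proof of Lemma 4.5

**Step 1: playing $\pi$ identifies $(f_\pi,D_\pi)$.** Play $\pi$ from an empty start. Then $y_{1+j}$ is the sum of $\varphi(r_1)\mathbf 1\{d_1=j\}$ and a term that is independent of round 1 and distributed as $y_j$, where $y_0=0$. Dividing Laplace transforms recovers the law of the first term given $o_1$.

The laws of the histories therefore determine $f_\pi^o$ and all products $f_\pi(r,o)D_\pi(j)$ with $\varphi(r)\ne0$ and $j<\infty$. With separate feedback, summing over $(r,o)$ gives $D_\pi$, and then $j=0$ gives $f_\pi$. With summed feedback, summing over $j$ gives $f_\pi(r,o)$ for $r>0$, and hence $f_\pi$ and $D_\pi$.

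**Step 2: the experiment.** Suppose $\mathcal B(f)$ is nonempty. Choose an experiment $\sigma$ and $0<I<I_\theta(\sigma)$ with $\mathrm{Reg}_\theta(\sigma)/I<\mathcal C_{\mathcal D}(\theta)+\eta$. The function $I_\theta$ is lower semicontinuous because $\mathcal B(\theta)$ is compact, so we may take $\sigma$ rational. Choose rational $w_a>\mathbb E^\sigma_\theta[N_a]/I$ with $\sum_aw_a\Delta_f(a)<\mathcal C_{\mathcal D}(\theta)+\eta$.

If $\mathcal B(f)$ is empty, let $\sigma$ always play $\pi$, and take $I=1$ and $w=0$. The bounds below on numbers of plays are then unnecessary.

**Step 3: the test functions.** For each $\lambda\in\mathcal A_\pi\times\mathcal D$ choose a rational pair $(U,V)$ as follows.

- If $\lambda\in\mathcal B(\theta)$, the variational formula for KL gives $U>0$ with $\mathbb E^\sigma_\lambda U<1$ and $\mathbb E^\sigma_\theta\ln U>I$. Take $V=0$.
- Otherwise, Step 1 gives a function $|V|\le1$ of a finite history with $\mathbb E^\pi_\lambda V<0<\mathbb E^\pi_\theta V$. Take $U=1$.

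Each pair satisfies the inequalities of (P1) on a neighbourhood of $\lambda$. Take a finite subcover, and pad $\sigma$ with plays of $\pi$ to a common length $m$. This gives (P1).

Under $\theta$, a clean window with a signal has mean log factor
$$\rho^2\,\mathbb E^\sigma_\theta\ln U_i+(1-\rho^2)\,\mathbb E^\pi_\theta\ln(1+\rho V_i).$$
For pairs of the first kind this exceeds $\rho^2I$. For pairs of the second kind it is at least $(1-\rho^2)(\rho\,\mathbb E^\pi_\theta V_i-\rho^2)$, which exceeds $\rho^2I$ for small $\rho$. Fix such a rational $\rho$ that also satisfies (P2).

For some $\varepsilon>0$, such a window has mean log factors at least $\rho^2I+3\varepsilon$. Its mean number of plays of each $a\ne\pi$ is at most $\rho^2Iw_a-3\varepsilon$. Let $B$ bound $m$ and the absolute values of all log factors.

**Step 4: the signal.** Draw in advance the outcomes and delays for every round and decision, and the coins of every frame. Ignore aborts. The *isolated* version of a frame is obtained by deleting all rewards generated before the frame. Isolated frames are i.i.d.

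Apply Lemma 4.3 with tolerance $\varepsilon/(2B)$, and let $s\ge s_0$ be the signal probability of an isolated frame. Its mean log factors are at least $s(\rho^2I+2\varepsilon)$. Its mean numbers of plays are at most $s(\rho^2Iw_a-2\varepsilon)$.

A real frame has the same factors and plays as its isolated version unless an earlier reward lands in its last $\ell+m$ slots. Such a reward has $d_t>L-\ell$. Fix $L$ large enough. Then (3) shows that at most $s_0\varepsilon Q/(4B)$ of $Q$ frames are affected, except with probability exponentially small in $Q$.

Apply Hoeffding's inequality to the isolated frames. Except with probability exponentially small in $Q$, every log product is at least $Qs(\rho^2I+\varepsilon)$, and every $a\ne\pi$ is played at most $Qs(\rho^2Iw_a-\varepsilon)$ times.

Choose a rational $c$ slightly above $1/(s\rho^2I)$. For $Q=\lceil ch\rceil$ and $h$ large, these bounds are at least $h$ and at most $w_ah$, respectively. The run then passes. ∎

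### B.4 Proof of Lemma 4.6

For $z$ with coordinates in $[0,1]$, let $\psi^\theta_a(z)=\mathbb E\exp(-\langle z,\varphi(r)\rangle\mathbf 1\{d=0\})$ under decision $a$. Suppose first that $\theta=(f,D)$ and $\lambda=(g,D')$ satisfy
$$\psi_a^\theta\psi_{a'}^\lambda=\psi_{a'}^\theta\psi_a^\lambda\quad\text{for all }a,a'.\tag{4}$$

With separate feedback, each $\psi$ is a nonconstant affine polynomial in the variables $e^{-z_r}$. It equals 1 at $z=0$ and determines the reward law. By unique factorization, either $a$ and $a'$ tie in both models, or each has the same reward law in both models. In either case $\mu_g(a)-\mu_g(a')=\mu_f(a)-\mu_f(a')$.

With summed feedback, differentiate (4) at $z=0$. This gives the same relation with the factor $\chi=D(0)/D'(0)$ on the right.

The products in (4) lie in a fixed finite-dimensional space, so a finite set $\mathcal Z$ of points determines them. By compactness of $\Theta^2$, the conclusion of the lemma holds for $g$ whenever (4) holds on $\mathcal Z$ up to a small enough error, depending only on $\eta$ and $\Theta$.

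Summing over the rounds of the survey, define
$$\hat\psi_a(z)=\frac{|\Pi|}N\sum_t\mathbf 1\{a_t=a\}e^{-\langle z,y_t\rangle},\qquad\bar\psi(z)=\frac1N\sum_te^{-\langle z,y_t^-\rangle},$$
where $y_t^-$ is the part of $y_t$ generated before round $t$. Output the model of an instance $\lambda$ that minimizes
$$\max_{a,a',\,z\in\mathcal Z}|\hat\psi_a\psi^\lambda_{a'}-\hat\psi_{a'}\psi^\lambda_a|.$$

Fix $\varepsilon>0$. Except with probability exponentially small in $N$, two bounds hold on $\mathcal Z$.

- By Azuma's inequality, $|\hat\psi_a-\psi^\theta_a\bar\psi|\le\varepsilon$.
- By (3), at most $3|\Pi|N$ rewards land in the survey's slots. Jensen's inequality then gives $\bar\psi\ge e^{-3|\Pi|}$.

The true instance has criterion at most $2\varepsilon$. So the minimizer satisfies (4) on $\mathcal Z$ up to $4\varepsilon e^{3|\Pi|}$. Take $\varepsilon$ small. ∎

## C Proof of the Upper Bound in Theorem 5.2

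Here $\mathcal B(\theta)=\mathcal B(f)\times\{D\}$, which we may assume is nonempty. Choose $m$ so that $\kappa_m:=\sum_{j<m}p_j^2/G_j\ge\kappa/2$ and $\sum_{j<m}G_j\ge3m/4$. Fix $g\in\mathcal B(f)$ and $a\ne\pi$.

**A single play.** Play $a$ once and then $\pi$ for $m-1$ rounds. Condition on $o_1$, and let $\delta=\mu_g(a,o_1)-\mu_f(a,o_1)$. The statistic $T=\sum_{j<m}(p_j/G_j)y_{1+j}$ has means differing by $\delta\kappa_m$ under the two models. Under either model it is a sum of independent contributions, with variance at most $\sum_{j<m}G_j(p_j/G_j)^2=\kappa_m$.

For any laws $P,P'$ under which the means of $T$ differ by $x$, Cauchy–Schwarz gives
$$\mathrm{KL}(P\|P')\ge\sum\big(\sqrt P-\sqrt{P'}\big)^2\ge\frac{x^2}{2\mathrm{Var}_PT+2\mathrm{Var}_{P'}T+x^2}.$$
The conditional divergence is thus at least $\delta^2\kappa_m/5$. This experiment costs $\Delta_f(a)$ and has divergence at least $\mathrm{KL}(f_a^o\|g_a^o)+\kappa\,\mathbb E\delta^2/10$.

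**A block.** Play $a$ for $m$ rounds. The total $\sum_{t\le m}y_t$ is a sum of $m$ independent variables in $[0,1]$. Its means differ by $x=(\mu_g(a)-\mu_f(a))\sum_{j<m}G_j$. Hoeffding's lemma and the variational formula give divergence at least $2x^2/m\ge m(\mu_g(a)-\mu_f(a))^2$. The cost is $m\Delta_f(a)$.

Let $w$ be feasible for $\mathcal C^\kappa(f)$. Mix the single plays with weights proportional to $w_a$ and the blocks with weights proportional to $w_a/m$. Up to a common normalization, the cost is $2\sum_aw_a\Delta_f(a)$ and the information is at least $1/10$. ∎

## D Proof of Proposition 5.3

Write $\lesssim$ for inequality up to a universal factor, and let $\sigma$ have length $n$. The idea is to spread the effect of each reward over the later rounds that could have produced the same arrival.

### D.1 Interpolation

Let $\delta_t=\mu_g(a_t,o_t)-\mu_f(a_t,o_t)$, so that $|\delta_t|\le1/2$. Let $\bar\delta_t$ be its average over $o_t\sim f^o_{a_t}$.

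For $\tau\in[0,1]$, let $P_\tau$ be the law of all variables, hidden ones included, when observations follow $f$ and $r_t$ has conditional mean $\mu_t=\mu_f(a_t,o_t)+\tau\delta_t$. Let $Y$ be the history, and put
$$K(\tau)=\mathrm{KL}(P_0^Y\|P_\tau^Y),\qquad\mathcal E=\mathbb E_0\sum_t(\bar\delta_t^2+\kappa\delta_t^2).$$

The probability of a history factors into a policy term, the observation probabilities, and a term depending on the conditional means. So the divergence to be bounded equals
$$\sum_a\mathbb E[N_a]\,\mathrm{KL}(f_a^o\|g_a^o)+K(1).$$
By Pinsker's inequality, $\bar\delta_t^2\le2(\mu_f(a_t)-\mu_g(a_t))^2+\mathrm{KL}(f^o_{a_t}\|g^o_{a_t})$. Since $K(0)=0$, Grönwall's lemma reduces the proposition to
$$K'(\tau)\lesssim K(\tau)+\mathcal E.\tag{5}$$

Fix $\tau$ and write $K=K(\tau)$. Let $\mathbb Q$ draw $Y$ from $P_0$ and the hidden variables from $P_\tau(\cdot\mid Y)$. Then $\mathrm{KL}(\mathbb Q\|P_\tau)=K$, and $\mathbb E_{\mathbb Q}=\mathbb E_0$ on functions of $Y$.

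All martingales and conditional moments below are under $P_\tau$. Suppose a martingale $M$ starts at zero and has increments bounded by $B$ and predictable variation $\langle M\rangle$. For $0<\eta\le1/B$, we have $\mathbb E_\tau\exp(\pm\eta M-\eta^2\langle M\rangle)\le1$. The entropy inequality $\mathbb E_{\mathbb Q}Z\le K+\ln\mathbb E_\tau e^Z$ then gives
$$|\mathbb E_{\mathbb Q}M|\le K/\eta+\eta\,\mathbb E_{\mathbb Q}\langle M\rangle.\tag{6}$$

### D.2 Spreading the score

Let $X_t=t+d_t$ if $r_t=1$, and $X_t=\varnothing$ otherwise. For $u\ge t$ define
$$\alpha_t=\frac{\mathbf 1\{X_t=\varnothing\}}{1-\mu_t},\qquad\zeta_t(u)=\frac{\mathbf 1\{X_t=u\}}{\mu_t}-p_{u-t}\alpha_t.$$
Then $0\le\alpha_t\le4$ and $\sum_u|\zeta_t(u)|\le4$.

Let $\mathcal H_t$ be generated by the hidden past and $a_t$, and let $\mathcal H_t^+$ also include $o_t$. Given $\mathcal H_t^+$, the variable $\alpha_t$ has mean 1 and $\zeta_t(u)$ has mean 0. Moreover, for $\mathcal H_t^+$-measurable coefficients $b(u)$,
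$$\mathbb E\big[|\zeta_t(u)|\,\big|\,\mathcal H_t^+\big]=2p_{u-t},\qquad\mathbb E\Big[\Big(\sum_ub(u)\zeta_t(u)\Big)^2\Big|\,\mathcal H_t^+\Big]\le6\sum_up_{u-t}b(u)^2.\tag{7}$$

Differentiating the likelihood gives $K'(\tau)=-\mathbb E_{\mathbb Q}S$, where $S=\sum_s\delta_s\sum_{u\ge s}\zeta_s(u)$.

Write $A\equiv A'$ if $A$ and $A'$ have the same conditional mean given $Y$. Given $Y$, the law of $(X_t)_t$ is a product measure restricted to the configurations with the observed arrival counts. Two changes preserve those counts.

- For $u>n$, exchanging $X_s=u$ with $X_s=\varnothing$. This gives $\zeta_s(u)\equiv0$.
- For $s<t\le u\le n$, exchanging $(X_s,X_t)=(u,\varnothing)$ with $(\varnothing,u)$. This gives
$$p_{u-t}\,\zeta_s(u)\,\alpha_t\equiv p_{u-s}\,\alpha_s\,\zeta_t(u).\tag{8}$$

For $0\le i\le j$, put
$$H_j=\sum_{i'\le j}p_{i'}G_{i'},\qquad\omega_j(i)=\frac{p_iG_i}{H_j},\qquad c_j(i)=\frac{p_jG_i}{H_j}.$$
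Then $\sum_{i\le j}\omega_j(i)=1$ and $p_j\omega_j(i)=p_ic_j(i)$. Also $H_j\ge G_j^2/2$, and telescoping gives $\sum_{j\ge i}p_j/G_j^2\le2/G_i$. These facts yield
$$\sum_{j\ge i}c_j(i)\le4,\qquad\sum_j\sum_{i\le j}p_j\omega_j(i)^2\le8\kappa,\qquad\sum_j\sum_{i\le j}p_ic_j(i)^2\le2\kappa.\tag{9}$$
For the second bound use $\omega_j(i)\le2p_i/G_j$. For the third use $\sum_{i\le j}p_iG_i^2\le G_jH_j$.

Write $\zeta_s(u)=\sum_{t=s}^u\omega_{u-s}(u-t)\zeta_s(u)$. In each term with $t>s$, insert $1=\alpha_t-(\alpha_t-1)$ and apply (8). This gives $S\equiv M_0+M_1-M_2$, where all slot sums now stop at $n$ and
$$M_0=\sum_s\delta_s\sum_{u\ge s}\omega_{u-s}(u-s)\zeta_s(u),$$
$$M_1=\sum_t\sum_{u\ge t}b(t,u)\zeta_t(u),\qquad b(t,u)=\sum_{s<t}\delta_s\alpha_s\,c_{u-s}(u-t),$$
$$M_2=\sum_t(\alpha_t-1)R(t),\qquad R(t)=\sum_{s<t}\delta_s\sum_{u\ge t}\omega_{u-s}(u-t)\zeta_s(u).$$
It remains to prove $|\mathbb E_{\mathbb Q}M_i|\lesssim K+\mathcal E$ for $i=0,1,2$.

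### D.3 A martingale lemma

Let $\Phi(x)=x^2/2$ for $|x|\le1$, and $\Phi(x)=|x|-1/2$ otherwise. Then $|\Phi'|\le1$, $\Phi'$ is 1-Lipschitz, $\Phi'^2\le2\Phi$, and $|x-\Phi'(x)|\le\Phi(x)$.

**Lemma D.1.** *Let $x$ range over a finite set with weights $\nu_x\ge0$. For each $x$, let $(\xi_s(x))_{s\le n}$ be bounded martingale differences in a common filtration. Let $B\ge1$. Suppose that $\sum_x\nu_x|\xi_s(x)|\le B$, and that the conditional mean of $|\xi_s(x)|$ is at most a nonrandom $e_s(x)$ with $\sum_se_s(x)\le B$. Then*
$$\mathbb E_{\mathbb Q}\sum_x\nu_x\Phi\Big(\sum_s\xi_s(x)\Big)\le8B^2K+\mathbb E_{\mathbb Q}\sum_{s,x}\nu_x\xi_s(x)^2.$$

*Proof.* Put $Z_s(x)=\sum_{s'<s}\xi_{s'}(x)$. For each $x$, choose a nonrandom $T(x)\le n+1$ that maximizes $\mathbb E_{\mathbb Q}\Phi(Z_s(x))$ over $s$. Let $\Psi=\sum_x\nu_x\mathbb E_{\mathbb Q}\Phi(Z_{T(x)}(x))$, which bounds the left side. Telescoping gives
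$$\Psi\le\mathbb E_{\mathbb Q}M+\tfrac12\mathbb E_{\mathbb Q}\sum_{s,x}\nu_x\xi_s(x)^2,\qquad M=\sum_s\sum_{x:\,s<T(x)}\nu_x\Phi'(Z_s(x))\xi_s(x).$$
The increments of $M$ are bounded by $B$. By Cauchy–Schwarz,
$$\langle M\rangle\le2B\sum_{s,x}\nu_xe_s(x)\Phi(Z_s(x)),$$
so $\mathbb E_{\mathbb Q}\langle M\rangle\le2B^2\Psi$. Inequality (6) with $\eta=1/(4B^2)$ gives $\mathbb E_{\mathbb Q}M\le4B^2K+\Psi/2$. Rearranging finishes the proof. ∎

### D.4 The three terms

**The term $M_0$.** Its increments are bounded by 2. By (7) and (9), $\langle M_0\rangle\le48\kappa\sum_s\delta_s^2$. Apply (6).

**The term $M_1$.** By (9), $|b(t,u)|\le8$, so the increments are bounded. By (7),
$$\langle M_1\rangle\le6\sum_{t\le u}p_{u-t}b(t,u)^2.$$
Write $\delta_s\alpha_s=\bar\delta_s+\tilde\delta_s$, and split $b=\bar b+\tilde b$ accordingly. The variable $\tilde\delta_s$ is centered given $\mathcal H_s$, and $|\tilde\delta_s|\le3$.

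Cauchy–Schwarz, (9) and $\sum_j\sum_{i\le j}p_ic_j(i)=1$ give
$$\sum_{t\le u}p_{u-t}\bar b(t,u)^2\le4\sum_s\bar\delta_s^2.$$

Since $|\tilde b|\le12$, we have $\tilde b^2\lesssim\Phi(\tilde b)$. Apply Lemma D.1 in the filtration $(\mathcal H_s)$, with
$$x=(t,u),\qquad\nu_x=p_{u-t},\qquad\xi_s(x)=\mathbf 1\{s<t\}\,\tilde\delta_s\,c_{u-s}(u-t),\qquad B=12.$$
By (9), $\sum_x\nu_x\xi_s(x)^2\le2\kappa\tilde\delta_s^2\lesssim\kappa(\delta_s^2+\bar\delta_s^2)$. Hence $\mathbb E_{\mathbb Q}\langle M_1\rangle\lesssim K+\mathcal E$, and (6) applies.

**The term $M_2$.** It differs from $\sum_t(\alpha_t-1)\Phi'(R(t))$ by at most $3\sum_t\Phi(R(t))$. The latter martingale has increments bounded by 3 and variation at most $6\sum_t\Phi(R(t))$. By (6), it suffices to bound $\mathbb E_{\mathbb Q}\sum_t\Phi(R(t))$.

Apply Lemma D.1 in the filtration $(\mathcal H_s^+)$, with $x=t$, $\nu_x=1$ and
$$\xi_s(t)=\mathbf 1\{s<t\}\,\delta_s\sum_{u\ge t}\omega_{u-s}(u-t)\zeta_s(u).$$
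We have $\sum_t|\xi_s(t)|\le2$. By (7) we may take
$$e_s(t)=\mathbf 1\{s<t\}\sum_{u\ge t}p_{u-t}\,c_{u-s}(u-t),$$
whose sum over $s$ is at most 4 by (9). So the lemma applies with $B=4$.

Finally, $V_s=\sum_t\xi_s(t)^2$ lies in $[0,4]$. By (7) and (9), its conditional mean $v_s$ is at most $48\kappa\delta_s^2$. The martingale $\sum_s(V_s-v_s)$ has increments bounded by 4 and variation at most $4\sum_sv_s$. One more use of (6) gives $\mathbb E_{\mathbb Q}\sum_sV_s\lesssim K+\mathcal E$.

This proves (5), and with it Proposition 5.3. ∎
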